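# Ideal denoising within any countable family of keep-or-kill estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We work in the Gaussian white noise model, with known noise level and quadratic risk. Given any countable family of keep-or-kill procedures in a fixed orthonormal basis, we prove that there is a randomized, data-driven choice of one member whose risk is at most $1+o(1)$ times the risk of each member. This holds at every function with infinitely many nonzero coefficients. The rules need only be measurable, all of them use the full data, and the underlying nonasymptotic inequality does not involve the number of coefficients. This first result proves existence only. For $M$ rules acting on $n$ coefficients, we also construct an explicit aggregate that competes with the best rule in hindsight, with leading constant arbitrarily close to one and a remainder polynomial in $\log n$ and $\log M$. It applies to Vertical Block Thresholding, jointly over all norms and thresholds. Two examples show the limits of these results.

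**AMS 2000 subject classifications:** 62G05, 62G20, 62C20, 42C40.

**Keywords and phrases:** aggregation, CART, estimator selection, maxiset and oracle approaches, thresholding methods, tree structure.

## 1. Introduction

Many wavelet estimators keep some empirical coefficients and set the others to zero. Hard thresholding [13] decides coefficient by coefficient, while the CART-like estimator [12] and the Hard Tree estimator [1] use the tree formed by the coefficients. Autin, Freyermuth and von Sachs [2] placed these two tree rules in one family, Vertical Block Thresholding (VBT), indexed by an exponent $p$ and a threshold $\lambda$. For a fixed conservative threshold, they showed that $p=\infty$ has the largest maxiset. They left open the joint optimization of $p$ and $\lambda$. Their simulations show why this question lies beyond rates of convergence: the best exponent depends on the function, and the risks differ by less than a factor of two.

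We therefore ask whether the data can select, within a given family, a rule that performs as well as the best one, function by function and with leading constant one.

Positive answers are known when the estimators are regular. Linear and affine estimators are treated in [6, 16, 17], soft and block James–Stein thresholding in [8, 15], and Lipschitz estimators in [7]. These works rest on unbiased risk estimation, whereas the jumps of a keep-or-kill rule add an unobserved term to Stein's formula [21]. The stacking theory of [9] covers pruned trees when they are independent of the responses. Baraud, Giraud and Huet [5] allow arbitrary estimators, at the price of a leading constant larger than one and a complexity penalty. Thresholding rules are combined at the level of maxisets in [3]. Finally, one may split the data [10, 18, 19], but the benchmark is then the risk at a higher noise level, which for a general rule can be much larger.

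We prove that the answer is positive for every countable family of keep-or-kill rules, and more generally of shrinkage rules. No continuity, monotonicity or stability is assumed, and nothing bounds the number of coefficients that a rule may inspect. The main step is a dimension-free inequality: under an arbitrary prior on sparse signals, a small amount of side information reduces the Bayes risk only by a small fraction of the Bayes risk and the ideal risk, up to an additive term.

Section 2 gives the model. Section 3 describes the VBT family and our two ways of using a family, and Section 4 defines ideal procedures. The main result is Theorem 5.1, with its Corollary 5.1. Theorem 5.2 is a constructive counterpart in finite dimension, and Corollary 5.2 applies it to VBT. Section 6 concludes, and the remaining proofs are in Section 7.

## 2. Model and background

### 2.1. Wavelet setting and model

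Let $(\psi_i)_{i\in I}$ be an orthonormal basis of $L_2([0,1])$ and write $f=\sum_i\theta_i\psi_i$. When discussing trees, we take a periodized wavelet basis, so that $I$ consists of the index of the scaling function and the pairs $(j,k)$ with $j\ge0$ and $0\le k<2^j$. We observe
$$Y_i=\theta_i+\epsilon\xi_i,\qquad i\in I,\tag{1}$$
where the $\xi_i$ are i.i.d. $\mathcal N(0,1)$ and $\epsilon>0$ is known.

An estimator is a measurable function of $Y$ with values in $L_2([0,1])$. Its risk is $R(\hat f,f)=\mathbb E\|\hat f-f\|^2$, where the expectation includes any auxiliary randomization. We identify functions with their coefficient sequences.

### 2.2. Keep-or-kill rules and the ideal risk

**Definition 2.1.** An estimator is a *shrinkage rule* if $\hat f=\sum_i\gamma_i(Y)Y_i\psi_i$ with measurable $\gamma_i(Y)\in[0,1]$. It is a *keep-or-kill rule* if $\gamma_i(Y)\in\{0,1\}$.

Each $\gamma_i$ may depend on all the observations. The ideal risk of Donoho and Johnstone [13] is
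$$\mathcal I_\epsilon(f)=\sum_i\min(\theta_i^2,\epsilon^2).$$

**Proposition 2.1.** *For any countable family of shrinkage rules, $\mathcal I_\epsilon(f)\le7\,\mathbb E\inf_m\|\hat f_m-f\|^2$.*

*Proof.* If $\operatorname{sign}(\theta_i)\xi_i\le-1$, every point between $0$ and $Y_i$ is at distance at least $\min(|\theta_i|,\epsilon)$ from $\theta_i$. For $\theta_i\ne0$, this event has probability greater than $1/7$. Sum over $i$. □

## 3. Families of estimators and data-driven choices

### 3.1. Vertical block thresholding estimators

We recall the construction of [2]. Fix $1\le p\le\infty$, $\lambda>0$ and a depth $d\ge1$, and visit the levels $j=d-1,\dots,0$ in this order. The *block* of $(j,k)$ consists of $(j,k)$ and the surviving blocks of its two children; at level $d-1$ it is a singleton. A block $\mathcal F$ *survives* if
$$\Big(\frac1{\#\mathcal F}\sum_{i\in\mathcal F}|Y_i|^p\Big)^{1/p}>\lambda,$$
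with the maximum in place of the mean when $p=\infty$. The estimator $\hat f_{p,\lambda,d}$ keeps the scaling coefficient and, if it survives, the block of the root. The CART-like and Hard Tree estimators correspond to $p=2$ and $p=\infty$.

**Proposition 3.1.** *Let $n=2^J\ge2$. There are keep-or-kill rules $\hat f_1,\dots,\hat f_M$ acting on the first $n$ coefficients, with $\log M\le C(\log n)^2$ for an absolute constant $C$, such that for every value of $Y$*
$$\{\hat f_{p,\lambda,d}:\ 1\le p\le\infty,\ \lambda>0,\ 1\le d\le J\}=\{\hat f_1,\dots,\hat f_M\}.$$

### 3.2. Selectors

**Definition 3.1.** A *selector* is a sequence of measurable weights $w_m(Y)\ge0$ with $\sum_{m\ge1}w_m(Y)=1$. It draws $\hat m=m$ with probability $w_m(Y)$ and returns $\hat f_{\hat m}$, computed from the same $Y$.

### 3.3. An explicit aggregate

Let $\hat\theta_1,\dots,\hat\theta_M:\mathbb R^n\to\mathbb R^n$ be estimators of the first $n\ge2$ coefficients. Simulate a standard Brownian bridge $B$ in $\mathbb R^n$ and set $X_t=tY+\epsilon B_t$. Then $X$ is a Brownian motion with drift $\theta$ and variance $\epsilon^2$, and $X_1=Y$. Let the *pilot* $\tilde\theta$ be the soft thresholding of $2X_{1/2}$ at level $2\epsilon\sqrt{\log n}$.

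**Definition 3.2.** Put $t_r=1-2^{-r}$, $L=\lceil3\log_2n\rceil$ and $\check\theta^0=\tilde\theta$. For $r=1,\dots,L$, proceed as follows.

- Draw a new standard Gaussian vector $\zeta^r$ and form
$$Y^r=X_{t_r}+2^{-r}\tilde\theta+\epsilon2^{-r/2}\zeta^r,\qquad V^r=2^{r+1}(X_{t_{r+1}}-X_{t_r}).$$
- Give prior weight $1-4^{-r}$ to $\check\theta^{r-1}$, and prior weight $4^{-r}/(M+1)$ to each of $\tilde\theta,\hat\theta_1(Y^r),\dots,\hat\theta_M(Y^r)$.
- Let $\check\theta^r$ be the weighted average of these vectors, where a vector $c$ with prior weight $\pi$ receives weight proportional to $\pi\exp\big(-\|V^r-c\|^2/(2^{r+3}\epsilon^2)\big)$.

The aggregate $\check f$ has first $n$ coefficients $\check\theta^L$ and all other coefficients zero.

The splitting of a Gaussian observation is classical [18], as are exponential weights [11, 17]. Completing real data with synthetic data from a pilot is an idea from sample amplification [4]. Here it lets the rules run at the original noise level while $V^r$ remains available for validation. The successive stages avoid having to know how much data can safely be replaced.

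## 4. Maxisets and ideal procedures

A procedure $\hat f=(\hat f_\epsilon)_{0<\epsilon<1}$ specifies an estimator at each noise level. Its maxiset for a rate $v=(v_\epsilon)$ is
$$MS(\hat f,v)=\Big\{f:\ \sup_{0<\epsilon<1}v_\epsilon^{-1}R(\hat f_\epsilon,f)<\infty\Big\}.$$
In [2], the ideal member of a family is the one with the largest maxiset. We also require the right constant.

**Definition 4.1.** A procedure $\hat f$ is *ideal* for the procedures $(\hat f_m)_{m\ge1}$ if, for every $m$:

1. $R(\hat f_\epsilon,f)\le(1+o(1))R(\hat f_{m,\epsilon},f)$ as $\epsilon\to0$, for every $f$ with infinitely many nonzero coefficients;
2. $MS(\hat f_m,v)\subseteq MS(\hat f,v)$ for every rate with $\inf_\epsilon v_\epsilon/\epsilon^2>0$.

## 5. Main results

### 5.1. Existence of an ideal choice

**Theorem 5.1.** *Let $a>4$ and $0<\beta<\frac18-\frac1{2a}$. There is a constant $C=C(a,\beta)$ with the following property. For every $\epsilon>0$ and every sequence of estimators $(\hat f_m)_{m\ge1}$ in model (1), there is a selector such that, for all $f\in L_2([0,1])$ and all $m\ge1$,*
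$$R(\hat f_{\hat m},f)\le R(\hat f_m,f)+C\epsilon^2U_m(f)^{1-\beta},\tag{2}$$
*where*
$$U_m(f)=1+(\log m)^a+\frac{R(\hat f_m,f)+\mathcal I_\epsilon(f)}{\epsilon^2}.$$

The estimators in this theorem are arbitrary. For shrinkage rules, the ideal risk can be absorbed into their own risk.

**Corollary 5.1.** *If the $\hat f_m$ are shrinkage rules, the same selector satisfies, for all $f$, $m$ and $0<\eta\le1$,*
$$R(\hat f_{\hat m},f)\le(1+\eta)R(\hat f_m,f)+C(a,\beta,\eta)\,\epsilon^2\big(1+(\log m)^a\big).\tag{3}$$
*Consequently, every countable family of shrinkage procedures admits an ideal procedure obtained by randomized selection among its members.*

*Proof.* Proposition 2.1 gives $U_m\le1+(\log m)^a+8\epsilon^{-2}R(\hat f_m,f)$. Since $CU^{1-\beta}\le\eta U/8+C(a,\beta,\eta)$, inequality (3) follows from (2).

Now apply (3) at each noise level. The inclusion of maxisets is immediate. If $f$ has infinitely many nonzero coefficients, then $\epsilon^{-2}\mathcal I_\epsilon(f)\to\infty$, and hence $\epsilon^{-2}R(\hat f_{m,\epsilon},f)\to\infty$. The last term of (3) is then negligible for each fixed $\eta$. □

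In particular, on any grid of $M\ge2$ triples $(p,\lambda,d)$, there is a data-driven VBT estimator whose risk is at most $1+\eta$ times the smallest risk on the grid, plus $C\epsilon^2(\log M)^a$. The constant does not depend on the depth of the trees.

### 5.2. A constructive result

The selector of Theorem 5.1 comes from a minimax argument. In finite dimension, the aggregate of Definition 3.2 competes with a stronger benchmark, in which the best rule is chosen after seeing both $f$ and the noise.

**Theorem 5.2.** *Let $\hat f_1,\dots,\hat f_M$ be estimators that use only the first $n\ge2$ observations and estimate the other coefficients by zero. For all $f$ and all $0<\eta\le1$,*
$$R(\check f,f)\le(1+\eta)\,\mathbb E\min_{m\le M}\|\hat f_m-f\|^2+\frac C\eta\,\log n\,\log(Mn)\;\epsilon\sqrt{\epsilon^2+\mathcal I_\epsilon(f)},$$
*where $C$ is an absolute constant.*

**Corollary 5.2.** *Let $n=2^J\ge2$, and let $\check f$ aggregate the rules of Proposition 3.1. For all $f$ and all $0<\eta\le1$,*
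$$R(\check f,f)\le(1+\eta)\,\mathbb E\min_{1\le p\le\infty,\ \lambda>0,\ d\le J}\|\hat f_{p,\lambda,d}-f\|^2+C\eta^{-3}\epsilon^2(\log n)^6 .$$

*Proof.* Call the expected minimum $\mathcal L$. By Propositions 2.1 and 3.1, the remainder in Theorem 5.2 is at most
$$C\eta^{-1}(\log n)^3\epsilon\sqrt{\epsilon^2+7\mathcal L}\le\eta\mathcal L+C'\eta^{-3}\epsilon^2(\log n)^6.$$
Replace $\eta$ by $\eta/2$. □

Thus the joint optimum over $p$ and $\lambda$ is attained with asymptotic constant one whenever it is large compared with $\epsilon^2(\log n)^6$.

### 5.3. Limits of these results

**Proposition 5.1.** *There are absolute constants $c,C>0$ such that the following statements hold for every $\epsilon>0$. Randomized estimators are allowed in both.*

1. *For every large $M$, there are $M$ keep-or-kill rules and a finite set of functions on which $\min_mR(\hat f_m,f)\le C\epsilon^2$, while every estimator has maximal risk at least $c\epsilon^2(\log M)^2/\log\log M$ on this set.*
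2. *For every $Q>0$, there are two estimators and a finite set of functions on which $\min_{m=1,2}R(\hat f_m,f)\le\epsilon^2$, while every estimator has maximal risk at least $Q\epsilon^2$ on this set.*

By the first statement, (3) fails for $a<2$. In particular, the remainder $\epsilon^2\log M$ familiar from linear estimators is unattainable. By the second, (3) is false for general estimators, whatever the leading constant, so $\mathcal I_\epsilon(f)$ cannot be deleted from (2).

## 6. Conclusions

With Gaussian noise of known level, every countable family of keep-or-kill procedures has an ideal data-driven choice. For VBT, an explicit aggregate also attains the joint optimum over the exponent and the threshold, up to a factor $1+\eta$ and a polylogarithmic multiple of $\epsilon^2$.

Two questions remain. We have no algorithm for the dimension-free selector. We also do not know the best remainder: the critical power of $\log m$ in (3) lies between $2$ and $4$, and the exponent $1-\beta$ in (2) is not claimed to be optimal.

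## 7. Appendix

By scaling, we take $\epsilon=1$ throughout. We write $k(\theta)=\sum_i\min(\theta_i^2,1)$ and denote the standard normal density by $\varphi$. The constant $C$ may change from line to line.

### 7.1. Proof of Proposition 3.1

Fix $Y$ and $d$, and first let $p<\infty$. Once the survival decisions at all finer levels are given, the blocks at level $j$ are fixed. The block of a node $v$ then survives if and only if $\lambda^p<h_v(p)$, where $h_v(p)$ is the mean of $|Y_i|^p$ over that block.

A difference $h_v-h_{v'}$ is a real exponential sum in $p$ with at most $n$ terms. It therefore vanishes identically or has at most $n-1$ zeros. The isolated zeros divide $[1,\infty)$ into at most $n^3+1$ points and intervals, on each of which the ordering of the $h_v$ is constant. Each ordering allows at most $n+1$ patterns of decisions. Hence each level multiplies the number of patterns by at most $(n^3+1)(n+1)\le n^5$.

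The case $p=\infty$ adds at most $n+1$ trees for each depth. Altogether, at most $M=J(n^{5J}+n+1)$ trees occur.

List these trees in a fixed order, repeating the last one if necessary. The resulting rules are measurable. Indeed, treating $p=\infty$ separately, the set of $(Y,p,\lambda)$ producing a given tree is a finite union of sets defined by finitely many inequalities between continuous functions. It is $\sigma$-compact, and so is its projection on $Y$. □

### 7.2. Proof of Theorem 5.1

#### 7.2.1. The value of side information

Let $(\theta,Z)$ be a random pair with finitely many values, independent of $\xi$, and let $Y=\theta+\xi$. Put
$$\bar\theta=\mathbb E[\theta\mid Y],\qquad\bar\theta_Z=\mathbb E[\theta\mid Y,Z],\qquad D=\mathbb E\|\theta-\bar\theta\|^2,\qquad D_Z=\mathbb E\|\theta-\bar\theta_Z\|^2.$$
The gain from observing $Z$ is $G=D-D_Z=\mathbb E\|\bar\theta_Z-\bar\theta\|^2$.

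**Lemma 7.1.** *There are absolute constants $C_0$ and $K_0$ with the following property. Suppose that $Z$ takes at most $M$ integer values and that $k(\theta)\le K$ almost surely, where $K\ge K_0$. With $\alpha=\mathbb P(Z\ne0)$,*
$$G\le C_0\,\frac{\log(MK)\sqrt{\log K}}{K^{1/4}}\,\big(D+\mathbb Ek(\theta)+\alpha K+1\big).$$

Moderate coefficients will be handled by one Gaussian integration by parts. For large coefficients, we show that the false positives of the Bayes test carry little energy compared with the Bayes and ideal risks. This asymmetry is classical for independent sparse priors [14]. We need it for arbitrary priors.

*Proof.* We may assume that $I$ is finite. Indeed, restricting $\theta$ and $Y$ to the first $n$ coordinates does not increase $k(\theta)$, and both Bayes risks converge as $n\to\infty$ by martingale convergence.

Set
$$\mu=K^{1/4},\qquad t=2\sqrt{\log K},\qquad H=\log M+4\log K,\qquad\kappa=Ht/\mu,$$
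and take $K_0$ large enough that $1\le t\le\mu/2$. It suffices to prove $G\le C\kappa(D+\mathbb Ek(\theta)+\alpha K+1)$.

*Step 1: the posterior probability of the label.* Let $q_z(y)=\mathbb P(Z=z\mid Y=y)$ and $\iota=-\log q_Z(Y)\ge0$. Differentiating Bayes' formula in $y$ gives
$$u:=\bar\theta_Z-\bar\theta=-\nabla\iota .$$
Thus $\iota$ is smooth and Lipschitz in $Y$, which justifies the integrations by parts below. Moreover,
$$\mathbb E[u\mid Y]=0,\qquad G=\mathbb E\|u\|^2=\mathbb E\langle\theta,u\rangle.\tag{4}$$

We have $\mathbb P(\iota>x\mid Y)=\sum_zq_z\mathbf 1\{q_z<e^{-x}\}\le Me^{-x}$. Therefore
$$\mathbb E(\iota-H)_+^s\le s!\,K^{-4},\qquad s=1,2,4.\tag{5}$$
Also, $\mathbb E\iota$ is the conditional entropy of $Z$ given $Y$, so it is at most the entropy of $Z$. Hence
$$\mathbb E\iota\le\alpha\log(eM/\alpha)\le\alpha H+1/K.$$
Combining $\min(\iota,H)^2\le H\iota$ with (5), we obtain
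$$(\mathbb E\iota^2)^{1/2}\le2H\sqrt{\alpha+1/K}.\tag{6}$$

*Step 2: removing the moderate part.* Write
$$\theta_i=g_i+\mathbf 1\{\theta_i>\mu\}(Y_i-2\mu)_+-\mathbf 1\{\theta_i<-\mu\}(-Y_i-2\mu)_+ ,$$
which defines $g_i$ as a function of $(\theta_i,Y_i)$. By (4),
$$G=\mathbb E\langle g,u\rangle+G^++G^-,\tag{7}$$
where $G^+$ and $G^-$ are the contributions of the last two terms.

Let $g_i'$ be the derivative of $g_i$ in $Y_i$. Gaussian integration by parts, conditionally on $(\theta,Z)$, gives
$$\mathbb E\langle g,u\rangle=\mathbb E\Big[\iota\sum_i(g_i'-\xi_ig_i)\Big].$$
Given $\theta$, the summands are independent and centered. If $|\theta_i|\le\mu$, then $g_i=\theta_i$. Otherwise, $|g_i|\le2\mu+|\xi_i|$ and $|g_i'|\le1$. In both cases, the variance of the $i$-th summand is at most $C\mu^2\min(\theta_i^2,1)$. The Cauchy–Schwarz inequality, (6) and $K=\mu^4$ now yield
$$\mathbb E\langle g,u\rangle\le C\frac H\mu\sqrt{\mathbb Ek(\theta)\,(\alpha K+1)}\le C\kappa\big(\mathbb Ek(\theta)+\alpha K+1\big).\tag{8}$$

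Changing the signs of $\theta$ and $Y$ exchanges $G^+$ and $G^-$, so it remains to bound $G^+$.

*Step 3: false negatives and false positives.* Put
$$b_i=\mathbf 1\{\theta_i>\mu\},\qquad h_i=(Y_i-2\mu)_+,\qquad p_i(y)=\mathbb P(\theta_i>\mu\mid Y=y).$$
Note that $\sum_ib_i\le k(\theta)$. Let $Y_{-i}$ denote the coordinates other than $Y_i$, and define
$$\tau_i=\inf\{y\ge2\mu:\ p_i(y,Y_{-i})\ge1/2\}\in[2\mu,\infty].$$
This threshold depends only on $Y_{-i}$. Let $\chi_i=b_i\mathbf 1\{2\mu<Y_i<\tau_i\}$.

Since $h_i\mathbf 1\{Y_i\ge\tau_i\}$ is a function of $Y$, (4) allows us to subtract it from $h_ib_i$. Thus
$$G^+=\mathbb E\sum_iu_ih_i\chi_i-\mathbb E\sum_iu_ih_i(1-b_i)\mathbf 1\{Y_i\ge\tau_i\}=:G_1+G_2 .$$

For a smooth Lipschitz function $F$,
$$-\int_{2\mu}^{\tau_i}(y-2\mu)F'(y)\varphi(y-\theta_i)\,dy=\int_{2\mu}^{\tau_i}F(y)\big[1-(y-2\mu)(y-\theta_i)\big]\varphi(y-\theta_i)\,dy-(\tau_i-2\mu)F(\tau_i)\varphi(\tau_i-\theta_i).\tag{9}$$
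Here and below, terms evaluated at $\tau_i=\infty$ are zero.

Set $x_i=\theta_i-\mu$ and
$$W=\sum_i\chi_i(1+x_i|\xi_i|).$$
On $\{\chi_i=1\}$ we have $x_i>0$ and $0<h_i=x_i+\xi_i-\mu$, so $1-h_i\xi_i\le1+x_i|\xi_i|$.

Apply (9) conditionally on $(\theta,Z,Y_{-i})$, multiply by $b_i$, and sum over $i$. With $F=\iota\ge0$, the boundary term may be dropped. With $F=1$, the left side vanishes. These two choices give
$$G_1\le\mathbb E[\iota W],\qquad\mathbb E\sum_ib_i(\tau_i-2\mu)\varphi(\tau_i-\theta_i)\le\mathbb EW.\tag{10}$$

*Step 4: bounding the false negatives.* Let $N=\sum_i\chi_ix_i^2$, and let $\theta'$ be a draw from the posterior, independent of $\theta$ given $Y$. On $\{\chi_i=1\}$ we have $p_i(Y)<1/2$. Therefore
$$2D=\mathbb E\|\theta-\theta'\|^2\ge\mathbb E\sum_i\chi_ix_i^2\mathbf 1\{\theta_i'\le\mu\}\ge\tfrac12\mathbb EN.\tag{11}$$

Suppose that $\chi_i=1$, so that $x_i+\xi_i>\mu$. If $|\xi_i|\le t$, then $x_i>\mu/2$ and $1+x_i|\xi_i|\le2tx_i\le4tx_i^2/\mu$. If $|\xi_i|>t$, then $1+x_i|\xi_i|\le x_i^2/\mu+\mu\xi_i^2$. Hence
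$$W\le\frac{4t}\mu N+\mu\sum_ib_i\xi_i^2\mathbf 1\{|\xi_i|>t\}.$$
Since $\mathbb E[\xi_i^2\mathbf 1\{|\xi_i|>t\}]\le Ce^{-t^2/4}=C/K$, inequality (11) gives
$$\mathbb EW\le C\frac t\mu\big(D+\mathbb Ek(\theta)\big).\tag{12}$$

We also have $W\le K+N^{1/2}(\sum_ib_i\xi_i^2)^{1/2}$ and $\mathbb E(\sum_ib_i\xi_i^2)^2\le3K^2$. Hölder's inequality with exponents $4,2,4$, together with (5) and (11), gives
$$\mathbb E[(\iota-H)_+W]\le K^{-3}+C\sqrt{D/K}\le C\kappa(D+1).$$
By (10) and (12),
$$G_1\le H\,\mathbb EW+\mathbb E[(\iota-H)_+W]\le C\kappa\big(D+\mathbb Ek(\theta)+1\big).\tag{13}$$

*Step 5: bounding the false positives.* Let
$$P=\mathbb E\sum_ih_i^2(1-b_i)\mathbf 1\{Y_i\ge\tau_i\}.$$
Suppose that $\theta_i\le\mu$ and $\tau_i<\infty$, and put $d_i=\tau_i-2\mu$. Then $\tau_i-\theta_i\ge d_i+\mu$. Since $\mu\ge2$,
$$\int_{\tau_i}^\infty(y-2\mu)^2\varphi(y-\theta_i)\,dy\le\varphi(\tau_i-\theta_i)\int_0^\infty(d_i+s)^2e^{-s(d_i+\mu)}ds\le\Big(d_i+\frac1\mu\Big)\varphi(\tau_i-\theta_i).$$
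By continuity, $p_i(\tau_i,Y_{-i})\ge1/2$. By Bayes' formula, this means that
$$\mathbb E[(1-b_i)\varphi(\tau_i-\theta_i)\mid Y_{-i}]\le\mathbb E[b_i\varphi(\tau_i-\theta_i)\mid Y_{-i}].$$
As $d_i$ depends only on $Y_{-i}$, the second inequality of (10) now shows that $P\le\mathbb EW+\mathbb Ek(\theta)/\mu$. Hence, by (12),
$$G_2\le\sqrt{GP}\le\frac G4+P\le\frac G4+C\kappa\big(D+\mathbb Ek(\theta)\big).\tag{14}$$

Insert (8), (13), (14) and the same bounds for $G^-$ into (7). We obtain
$$G\le G/2+C\kappa\big(D+\mathbb Ek(\theta)+\alpha K+1\big),$$
which proves the lemma. □

The next lemma turns a small gain $G$ into a good selector.

**Lemma 7.2.** *Let $e_z$ be possibly randomized estimators with $R=\mathbb E\|e_Z-\theta\|^2<\infty$. Given $Y$, draw $Z'$ from the posterior law of $Z$, independently of everything else. Then*
$$\mathbb E\|e_{Z'}-\theta\|^2\le R+2G+2\sqrt{GR}.$$

*Proof.* Orthogonality gives $R=D_Z+\mathbb E\|e_Z-\bar\theta_Z\|^2$. The pairs $(Y,Z)$ and $(Y,Z')$ have the same law, so
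$$\mathbb E\|e_{Z'}-\theta\|^2=D+\mathbb E\|e_Z-\bar\theta\|^2\le D_Z+G+\big(\sqrt{R-D_Z}+\sqrt G\big)^2.$$
Expanding the square gives the claim. □

#### 7.2.2. The inequality under a prior

In the rest of Section 7.2, constants may depend on $a$ and $\beta$. Write $R_m(\theta)$ for the risk of $\hat f_m$. For a selector $w$, define the penalized risk
$$\mathcal P(w,\theta)=\mathbb E_\theta\sum_mw_m(Y)\big(\|\hat f_m-\theta\|^2+\log m\big).$$

**Lemma 7.3.** *There is a constant $C_1=C_1(a,\beta)$ with the following property. Let $\theta$ have a finitely supported prior, and let $m(\theta)$ be any index with $R_{m(\theta)}(\theta)<\infty$. Then the selector $w_m(Y)=\mathbb P(m(\theta)=m\mid Y)$ satisfies*
$$\mathbb E\,\mathcal P(w,\theta)\le\mathbb E\big[R_{m(\theta)}(\theta)+C_1U_{m(\theta)}(\theta)^{1-\beta}\big].$$

*Proof.* Lemma 7.1 requires a common bound $K$, so we add the points of the prior in increasing order of $U:=U_{m(\theta)}(\theta)$.

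Let $\kappa_\ell$ be the factor in front of the bracket in Lemma 7.1 when $K=2^\ell$ and $M=1+\lfloor\exp(2^{\ell/a})\rfloor$. Since $2\beta<1/4-1/a$, we have
$$6\sqrt{\kappa_\ell}\le\delta_\ell:=C2^{-\beta\ell}.$$
Fix $\ell_0$ such that $2^{\ell_0}\ge K_0$ and $\sum_{\ell\ge\ell_0}\delta_\ell\le1/2$. Let $\ell(\theta)$ be the least $\ell\ge\ell_0$ with $2^\ell\ge U$, and put $E_\ell=\{\ell(\theta)\le\ell\}$. On $E_\ell$, we have $k(\theta)\le2^\ell$ and $m(\theta)\le\exp(2^{\ell/a})$.

Let $w^\ell_m(Y)=\mathbb P(m(\theta)=m\mid Y,E_\ell)$, and set
$$S_\ell=\mathbb E\Big[\mathbf 1_{E_\ell}\sum_mw_m^\ell\|\hat f_m-\theta\|^2\Big],\qquad T_\ell=\mathbb E\big[R_{m(\theta)}(\theta)\mathbf 1\{\ell(\theta)=\ell\}\big],\qquad A_\ell=\mathbb E\big[2^{\ell(\theta)}\mathbf 1_{E_\ell}\big].$$
We take $S_\ell=0$ if $E_\ell$ is a null event. Note that $\sum_{j\le\ell}T_j\le A_\ell$.

Condition the prior on $E_\ell$, and take $Z=m(\theta)\mathbf 1\{\ell(\theta)=\ell\}$. Put $e_z=\hat f_z$ for $z\ge1$. If $E_{\ell-1}$ is not null, let $e_0$ be the estimator selected by $w^{\ell-1}$. Then $e_{Z'}$ is the estimator selected by $w^\ell$.

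In the notation of the two preceding lemmas, with $Q=\mathbb Ek(\theta)+\alpha K+1$ computed under the conditioned prior,
$$\mathbb P(E_\ell)R=S_{\ell-1}+T_\ell,\qquad\mathbb P(E_\ell)Q\le2A_\ell.$$
Since $D\le R+G$ and $\kappa_\ell\le1/2$, Lemma 7.1 gives $G\le2\kappa_\ell(R+Q)$. Consequently,
$$2G+2\sqrt{GR}\le6\sqrt{\kappa_\ell}\,(R+Q).$$
Lemma 7.2 therefore yields
$$S_\ell\le S_{\ell-1}+T_\ell+\delta_\ell(S_{\ell-1}+3A_\ell).\tag{15}$$

We claim that $S_\ell\le5A_\ell$. If this holds at all earlier levels, then summing (15) and using the monotonicity of $A_\ell$ gives
$$S_\ell\le A_\ell+8A_\ell\sum_{j\ge\ell_0}\delta_j\le5A_\ell.$$
This proves the claim by induction.

For large $\ell$ we have $w^\ell=w$. Summing (15) once more,
$$\mathbb E\sum_mw_m\|\hat f_m-\theta\|^2-\mathbb ER_{m(\theta)}(\theta)\le8\sum_\ell\delta_\ell A_\ell=8\,\mathbb E\Big[2^{\ell(\theta)}\sum_{\ell\ge\ell(\theta)}\delta_\ell\Big]\le C\,\mathbb EU^{1-\beta}.$$
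Finally, $\mathbb E\sum_mw_m\log m=\mathbb E\log m(\theta)\le\mathbb EU^{1/a}\le\mathbb EU^{1-\beta}$. □

#### 7.2.3. From priors to a single selector

We conclude with a minimax argument in the manner of Wald [22]. Put
$$B(\theta)=\inf_m\big\{R_m(\theta)+C_1U_m(\theta)^{1-\beta}\big\}.$$
This infimum is attained when it is finite, because $U_m\to\infty$. We may assume that $\Theta=\{B<\infty\}$ is nonempty. Since $U_m\ge1$, it suffices to find a selector with $\mathcal P(w,\theta)\le B(\theta)+1$ on $\Theta$.

First let $\Theta_0\subset\Theta$ be finite. The vectors $(\mathcal P(w,\theta)-B(\theta))_{\theta\in\Theta_0}$ with finite entries form a convex set, which is nonempty by Lemma 7.3. Suppose that it does not meet $(-\infty,1)^{\Theta_0}$. By separation, some prior $\pi$ gives each of these vectors an average of at least $1$. Mix $\pi$ with a small multiple of the uniform prior. Since all entries are at least $-\max_{\Theta_0}B$, all the averages remain positive. The new prior has full support, so Lemma 7.3 supplies a vector with finite entries and nonpositive average. This is a contradiction, and hence a suitable selector exists on $\Theta_0$.

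Next, the laws $\mathbb P_\theta$, $\theta\in\ell_2$, are all equivalent to $\mathbb P_0$. Let $\mathcal W$ be the set of sequences $(w_m)$ in $L_\infty(\mathbb P_0)$ with $w_m\ge0$ and $\sum_mw_m\le1$. It is compact for the product of the weak-$*$ topologies. The map $\mathcal P(\cdot,\theta)$ is lower semicontinuous on $\mathcal W$, as one sees by truncating the sum and the losses.

For $\theta\in\Theta$, let $\mathcal W_\theta$ be the set of $w\in\mathcal W$ with $\sum_mw_m=1$ and $\mathcal P(w,\theta)\le B(\theta)+1$. Its elements satisfy
$$\mathbb E_\theta\sum_{m\le m_0}w_m\ge1-\frac{B(\theta)+1}{\log m_0},\qquad m_0\ge2.$$
These inequalities pass to limits and force the total mass to equal one. Hence $\mathcal W_\theta$ is closed. We have shown that the sets $\mathcal W_\theta$ have the finite intersection property, so they have a common element. This proves Theorem 5.1. □

### 7.3. Proof of Theorem 5.2

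The coefficients beyond the first $n$ add the same amount to every loss, so we ignore them. We use two published inequalities. In both, $V\sim\mathcal N(\theta,\sigma^2I_n)$.

- Soft thresholding of $V$ at level $\sigma\sqrt{2\log n}$ has risk at most $(2\log n+1)\big(\sigma^2+\sum_i\min(\theta_i^2,\sigma^2)\big)$ [13].
- For fixed vectors $c_l$ and probabilities $\pi_l$, the average of the $c_l$ with weights proportional to $\pi_l\exp(-\|V-c_l\|^2/(4\sigma^2))$ has risk at most $\min_l\{\|c_l-\theta\|^2+4\sigma^2\log(1/\pi_l)\}$ [11, 17].

Let $\rho=\|\tilde\theta-\theta\|^2$. The first inequality, with $\sigma^2=2$, gives
$$\mathbb E\rho\le C(1+k(\theta))\log n.\tag{16}$$
In each coordinate, the error of soft thresholding is at most the threshold plus the absolute value of the noise. Hence $\mathbb E\rho^2\le C(n\log n)^2$, and so $\mathbb E[\rho\mathbf 1\{\rho>n^3\}]\le C$.

Write $\mathbb E'$ for expectation given $X_{1/2}$, under which $\rho$ is constant. Put
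$$F(y)=\min\Big\{\rho,\ \min_m\|\hat\theta_m(y)-\theta\|^2\Big\}.$$
The vector $V^r\sim\mathcal N(\theta,2^{r+1}I_n)$ is independent of $X_{1/2}$ and of all the vectors averaged at stage $r$. We can therefore apply the second inequality conditionally at each stage.

Comparison with $\check\theta^{r-1}$ costs at most $-2^{r+3}\log(1-4^{-r})\le11\cdot2^{-r}$. Comparison with any other candidate costs $2^{r+3}\log(4^r(M+1))$. It follows that
$$\mathbb E'\|\check\theta^L-\theta\|^2\le\rho+11\tag{17}$$
and, for every $1\le r\le L$,
$$\mathbb E'\|\check\theta^L-\theta\|^2\le\mathbb E'F(Y^r)+C2^r\log(Mn).\tag{18}$$

Given $X_{1/2}$, both $Y$ and $Y^r$ are Gaussian with covariance $I_n/2$, and their means differ by $2^{-r}(\tilde\theta-\theta)$. Under the law of $Y^r$, the logarithm of their likelihood ratio is thus $\mathcal N(s^2/2,s^2)$, with $s=2^{-r}\sqrt{2\rho}$. Splitting according to whether this ratio exceeds $1+\eta$, we get
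$$\mathbb E'F(Y^r)\le(1+\eta)\mathbb E'F(Y)+\rho\,\mathbb P\big(\mathcal N(s^2/2,s^2)>\eta/2\big).\tag{19}$$

Suppose that $\rho\le n^3$, and let $r\ge1$ be the least integer with $2^r\ge24\eta^{-1}\sqrt{\rho\log n}$. Then $s\le\eta/(16\sqrt{\log n})$ and $s^2/2\le\eta/4$, so the last term of (19) is at most $\rho n^{-8}\le1$. If $r\le L$, we use (18) and (19). If $r>L$, then $\rho\le2^r$ and we use (17). In both cases,
$$\mathbb E'\|\check\theta^L-\theta\|^2\le(1+\eta)\mathbb E'F(Y)+C\big(1+\eta^{-1}\sqrt{\rho\log n}\big)\log(Mn).$$

On $\{\rho>n^3\}$ we use (17). Taking expectations and applying Jensen's inequality and (16) completes the proof. □

### 7.4. Proof of Proposition 5.1

*First statement.* We use the classical prior on a single spike. Put
$$A=\frac{\log M}{3\sqrt{\log\log M}},\qquad s=2\sqrt{\log A},\qquad\lambda=A-s,\qquad N=\lceil e^{\lambda^2/2}/A\rceil .$$
Take $M$ disjoint groups of $N$ coordinates. Rule $m$ applies hard thresholding at level $\lambda$ in group $m$ and kills all other coefficients.

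Consider the $MN$ signals with a single nonzero coefficient, equal to $A$ and located in one of the groups. The rule of the correct group has risk at most
$$1+A^2e^{-s^2/2}+CN\lambda e^{-\lambda^2/2}\le C.$$

Now put the uniform prior on these signals. Since $As\le\frac23\log M$,
$$MN\,\mathbb P(\xi_1>A)\ge cMe^{-As}/A^2\longrightarrow\infty.$$
For large $M$, with probability at least $1/4$, the observation at the true position is at most $A$ and another of the $MN$ observations exceeds $A$. The true position then has posterior probability at most $1/2$, so the posterior mean has loss at least $A^2/4$. The Bayes risk is therefore at least $A^2/16$.

*Second statement.* We use a single parity check, decoded by Wagner's rule [20]. For large $A$, take $n=\lfloor e^{A^2/2}/\sqrt{2A}\rfloor$ and consider the signals in $\{-A,A\}^n$. The two estimators return the vertex nearest to $Y$ among those with an even, respectively odd, number of negative coordinates.

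Consider the estimator with the correct parity. By symmetry, we may take $\theta=(A,\dots,A)$. The number of wrong coordinates is even. Any two of them satisfy $Y_i+Y_j\le0$, since otherwise correcting both would give a nearer vertex of the same parity. The risk is therefore at most
$$4A^2n^2\,\mathbb P(\xi_1+\xi_2\le-2A)\le\frac2{\sqrt\pi}An^2e^{-A^2}\le1.$$

Under the uniform prior on all the vertices, the $i$-th coordinate of the posterior mean has the sign of $Y_i$. The Bayes risk is thus at least $nA^2\,\mathbb P(\xi_1>A)\ge c\sqrt A$, which tends to infinity with $A$. □
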